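\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{natbib}

\newcommand{\M}{\mathrm{M}}
\newcommand{\KM}{\mathrm{KM}}
\newcommand{\KPOD}{\mathrm{KPOD}}
\newcommand{\Rb}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\cover}{fill}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\begin{document}

\title{\bf A Zador theorem for\\ the $k$-means clustering for missing data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $k$-POD clustering applies the $k$-means criterion to the observed entries of an incomplete data matrix.
Its expected loss combines the $k$-means losses of many marginal distributions, all evaluated at the same centers, and this makes it inconsistent.
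This paper solves the resulting coupled problem as the number $k$ of centers grows.
We prove that the marginal losses interact only through the limiting distribution of the centers: for any prescribed limit, one set of $k$ centers in $\Rb^p$ attains the best possible leading constant in all $2^p-1$ coordinate projections at once.
This gives the exact asymptotic $k$-POD loss, uniformly over all missing completely at random mechanisms, and shows when the inconsistency disappears.
For Gaussian data whose entries are observed independently with probability $q$, it disappears if and only if $kq^{p(p-1)/2}\to\infty$.
The construction also gives designs in the unit cube that are asymptotically maximin, or asymptotically minimax, in every projection simultaneously.
\end{abstract}

\noindent{\it Keywords:} Missing data, $k$-means clustering, vector quantization, space-filling design.

\section{Introduction}

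The $k$-means clustering summarizes a distribution by $k$ centers, and its statistical behavior on complete data is well understood.
The estimated centers converge to the minimizers of the expected loss \citep{pollard}.
For large $k$, Zador's theorem describes the minimal loss, and the centers are distributed according to a power of the data density \citep{zador,bw,gl}.
For incomplete data, the $k$-POD clustering of \citet{chi} measures the distance from each row to each center using only the variables observed in that row.

\citet{tg} showed that this method is inconsistent even when the entries are missing completely at random (MCAR).
Their explanation is the identity
\begin{equation}\label{eq:dec}
L^{(\KPOD)}(\M)=\sum_{S}w_S\,L_S(\M),
\end{equation}
where $\M$ is the matrix of centers, $w_S$ is the probability that exactly the variables in $S$ are observed, and $L_S$ is the expected $k$-means loss on those variables.
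\citet{guan} obtained convergence rates toward the minimizer of \eqref{eq:dec}, and a separation condition under which the true centers are recovered.
Algorithms and coresets for the empirical $k$-POD loss are given by \citet{eiben} and \citet{braverman}, and \citet{even} studies label recovery in Gaussian mixtures with missing entries.
These works do not describe the minimizer of \eqref{eq:dec} for a general distribution, or how much worse it is than the $k$-means solution.

The difficulty is that the terms of \eqref{eq:dec} share their centers.
An optimal arrangement in one projection is a rigid object, such as the hexagonal lattice in the plane, and its shape is unknown in dimension three or more.
It would be natural to expect optimality in one projection to damage the others.
The same issue is familiar in computer experiments, where one wants designs that fill all projections well \citep{jgb,mj}.
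For $p=2$, \citet{vandam} found that equally spaced margins cost little, and \citet{he} constructed designs whose separation distance has the optimal order in all projections.
In information theory, \citet{mwz} showed in several settings that a decoder need not know which coordinates matter, using Reed--Solomon codes on finite alphabets and rate--distortion theory for long blocks.
To our knowledge, it was not known whether the optimal Euclidean constants can be attained in all projections in a fixed dimension $p\ge3$.

In this paper, we show that they can.
Once the limiting distribution of the centers is fixed, there is no further conflict between the terms of \eqref{eq:dec}.
For large $k$, the $k$-POD problem therefore becomes an explicit convex problem over probability measures.

As an illustration, let the data be uniform on $[0,1]^3$, and let one of the three variables, chosen at random, be missing from every row.
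Centers on a cubic grid give a loss of order $k^{-2/3}$, and independent uniform centers give about $0.318/k$.
No set of centers can do asymptotically better than $5/(18\sqrt3\,k)\approx0.160/k$, which is the loss of the planar hexagonal arrangement.
Our theorem shows that this value is attained.
The same centers can also be asymptotically optimal in the whole cube and on each of the three axes.

The reason is that projections can be decoupled by randomization.
In each projection we lay out many nearly optimal patches of target points and shift the patches independently.
We then need points of $\Rb^p$ that come close to a target in every projection, with no target used twice.
This is a hypergraph matching problem, and the random shifts provide the regularity needed for the method of \citet{rodl}.

\section{Limit of $k$-POD clustering with many centers}

Let $p\ge2$, and let $X$ be a random vector in $\Rb^p$ with a density $f$ and $E\|X\|^{2+\delta}<\infty$ for some $\delta>0$.
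Throughout, $S$ ranges over the nonempty subsets of $[p]=\{1,\dots,p\}$, and $d=|S|$ when $S$ is clear from the context.
We write $x_S$ for the subvector of $x$ indexed by $S$, and $f_S$ for the density of $X_S$.
For $\M=(\mu_1,\dots,\mu_k)^T\in\Rb^{k\times p}$, let
\[
L_S(\M)=E\Big[\min_{1\le l\le k}\|X_S-\mu_{l,S}\|^2\Big],
\qquad
\Lambda(\M)=\frac1k\sum_{l=1}^k\delta_{\mu_l}.
\]
The expected $k$-means loss is $L^{(\KM)}=L_{[p]}$.
An MCAR mechanism is specified by probabilities $w_S\ge0$ with $0<\sum_Sw_S\le1$, and its expected $k$-POD loss is \eqref{eq:dec}.
We do not assume that complete cases occur.

We use Zador's theorem in the following form \citep[Theorem~6.2]{gl}.
Write $\|g\|_s=(\int g^s)^{1/s}$.
There is a constant $Q_d\in(0,\infty)$ such that, for every $g\ge0$ on $\Rb^d$ with $\int(1+\|x\|^{2+\delta})g(x)\,dx<\infty$,
\begin{equation}\label{eq:zador}
\lim_{k\to\infty}k^{2/d}\inf_{|A|\le k}\int\dist(x,A)^2g(x)\,dx=Q_d\|g\|_{d/(d+2)}<\infty .
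\end{equation}
For a probability measure $\lambda$ on $\Rb^p$, let $\lambda_S$ be the density of the absolutely continuous part of its $S$-marginal.
With the convention $0\cdot\infty=0$, define
\[
J_S(\lambda)=Q_d\int_{\Rb^S}f_S(x)\,\lambda_S(x)^{-2/d}\,dx .
\]
By H\"older's inequality, $J_S(\lambda)\ge J_S^\ast:=Q_d\|f_S\|_{d/(d+2)}$, with equality exactly when $\lambda_S$ is the probability density $f_S^\ast\propto f_S^{d/(d+2)}$.
Moreover, if $k^{2/d}L_S(\M_k)\to J_S^\ast$, then the $S$-marginal of $\Lambda(\M_k)$ converges weakly to $f_S^\ast$ \citep[Theorem~7.5]{gl}.
In particular, the $k$-means centers have the limiting distribution $\lambda^{\KM}$ with density proportional to $f^{p/(p+2)}$.

We begin with a lower bound.
It treats each projection separately and is essentially classical \citep{bucklew,bjm}.
We include the argument because some coordinates of the centers may escape to infinity.

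\begin{prop}\label{prop:lower}
Let $\M_k\in\Rb^{k\times p}$.
For every subsequence, there are a further subsequence and a probability measure $\lambda$ on $\Rb^p$ such that, along the further subsequence,
\[
\liminf k^{2/|S|}L_S(\M_k)\ge J_S(\lambda)\quad\text{for all }S.
\]
If $\Lambda(\M_k)$ converges weakly along the given subsequence, then $\lambda$ can be taken to be its limit.
\end{prop}

\begin{proof}
Extract a weak limit of $\Lambda(\M_k)$ on the compact space $[-\infty,\infty]^p$.
Let $\lambda$ be its image under the map that replaces infinite coordinates by zero, and let $\nu$ be the $S$-marginal of $\lambda$.
A closed cube $C\subset\Rb^S$ contains at most $\{\nu(C)+o(1)\}k$ projected centers.
If $C'$ is a closed cube in the interior of $C$, then replacing the centers outside $C$ by a fixed, sufficiently fine net of $C'$ does not increase the loss on $C'$.
Put $s=d/(d+2)$.
Applying \eqref{eq:zador} to $f_S1_{C'}$ and letting $C'$ increase, we find that the lower limit of $k^{2/d}$ times the loss on $C$ is at least
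\[
Q_d\|f_S1_C\|_s\,\nu(C)^{-2/d}
=Q_d\vol(C)\Big(\frac{1}{\vol(C)}\int_Cf_S^s\Big)^{1/s}\Big(\frac{\nu(C)}{\vol(C)}\Big)^{-2/d}.
\]
Sum over a dyadic grid, translated so that all faces are $\nu$-null, and let the mesh tend to zero.
Lebesgue's differentiation theorem and Fatou's lemma give the bound $J_S(\lambda)$.
\end{proof}

Our main theorem states that these $2^p-1$ bounds are attained together.

\begin{theorem}\label{thm:main}
For every probability measure $\lambda$ on $\Rb^p$, there are $\M_k\in\Rb^{k\times p}$ such that $\Lambda(\M_k)\to\lambda$ weakly and
\[
\lim_{k\to\infty}k^{2/|S|}L_S(\M_k)=J_S(\lambda)\quad\text{for all }S\text{ simultaneously}.
\]
\end{theorem}

Hence a family of bounds $\limsup k^{2/|S|}L_S(\M_k)\le D_S$ can be met by one sequence of centers if and only if some $\lambda$ satisfies $J_S(\lambda)\le D_S$ for all $S$.

We now turn to the $k$-POD clustering.
We let the mechanism depend on $k$, so that complete cases may be rare.
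The relative importance of the pattern $S$ is
\[
c_S^{(k)}=\frac{w_Sk^{-2/|S|}}{\sum_{S'}w_{S'}k^{-2/|S'|}}.
\]
For a probability vector $c=(c_S)$, let $J_c=\sum_Sc_SJ_S$, which is a convex function of $\lambda$.
We call $(\M_k)$ a \emph{$k$-POD sequence} if $L^{(\KPOD)}(\M_k)/\inf_\M L^{(\KPOD)}(\M)\to1$.

\begin{theorem}\label{thm:kpod}
\begin{description}
\item[(a)] Uniformly over all MCAR mechanisms, as $k\to\infty$,
\[
\inf_{\M}L^{(\KPOD)}(\M)=\{1+o(1)\}\min_\lambda\sum_Sw_S\,k^{-2/|S|}J_S(\lambda).
\]
\item[(b)] Suppose that $c^{(k)}\to c$, and let $(\M_k)$ be a $k$-POD sequence.
Every weak limit point of $\Lambda(\M_k)$ minimizes $J_c$.
If $c_S>0$, then all minimizers $\lambda^c$ of $J_c$ have the same $\lambda^c_S$ almost everywhere on $\{f_S>0\}$, and $k^{2/|S|}L_S(\M_k)\to J_S(\lambda^c)$.
\end{description}
\end{theorem}

The size of the inconsistency is measured by the ratio
\[
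\kappa_k=L^{(\KM)}(\M_k)\big/\min_\M L^{(\KM)}(\M).
\]

\begin{cor}\label{cor}
Suppose that $c^{(k)}\to c$.
\begin{description}
\item[(a)] If $c_{[p]}>0$, then $\kappa_k\to J_{[p]}(\lambda^c)/J_{[p]}^\ast$ for every $k$-POD sequence. This limit is one if $\lambda^{\KM}$ minimizes $J_c$.
\item[(b)] If $\lambda^{\KM}$ does not minimize $J_c$, then $\liminf\kappa_k>1$ for every $k$-POD sequence.
\item[(c)] If $w_{[p]}=0$ for all $k$, then $\kappa_k\to\infty$ for some $k$-POD sequence.
\end{description}
\end{cor}

A fixed mechanism with $w_{[p]}>0$ has $c_{[p]}=1$, and so $\kappa_k\to1$.
If $X$ is also bounded, then for each $k$ the expected $k$-POD loss of the estimator $\widehat\M_{\KPOD}$ converges almost surely to its minimum as the sample size $n$ grows \citep[Theorem~2.2]{tg}.
In that setting we obtain
\[
\lim_{k\to\infty}\limsup_{n\to\infty}\frac{L^{(\KM)}(\widehat\M_{\KPOD})}{\min_\M L^{(\KM)}(\M)}=1\quad\text{a.s.}
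\]

The proofs of Theorems~\ref{thm:main} and~\ref{thm:kpod} do not use that the $f_S$ are marginals of one density.
They therefore also cover any fixed mechanism that depends on $X$, with $f_S$ taken to be the conditional density of $X_S$ given the pattern $S$.

\section{Examples}

In this section, we work out three cases in closed form.

We first consider $X\sim N(0,\Sigma)$ with $\Sigma$ nonsingular.
For $\lambda=N(0,v\Sigma)$, the moment generating function of the chi-squared distribution gives
\begin{equation}\label{eq:gauss}
J_S(\lambda)=2\pi Q_d(\det\Sigma_{SS})^{1/d}\,v\Big(1-\frac{2}{vd}\Big)^{-d/2}\quad\text{if }v>2/d,
\end{equation}
and $J_S(\lambda)=\infty$ otherwise.
The logarithmic derivative in $v$ is $(v-1-2/d)/\{v(v-2/d)\}$, and $v=1+2/d$ gives $J_S^\ast$ for all $S$ of size $d$.
At $v=1+2/p$, which corresponds to $\lambda^{\KM}$, the term $J_{[p]}$ is stationary, while every other term is infinite or has a negative derivative.
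Thus $\lambda^{\KM}$ minimizes $J_c$ only if $c_{[p]}=1$.
By Corollary~\ref{cor}, applied along subsequences, $\kappa_k\to1$ if and only if $c^{(k)}_{[p]}\to1$.

If the entries are observed independently with probability $q=q_k$, then $w_S=q^d(1-q)^{p-d}$, and the criterion becomes
\[
\kappa_k\to1\quad\Longleftrightarrow\quad k\,q^{p(p-1)/2}\to\infty .
\]
Below this threshold there is a sequence of phases.
Let $q=k^{-\beta}$ with $d(d-1)<2/\beta<d(d+1)$ for some $1\le d<p$.
Then $c$ is supported on the patterns of size $d$, and Theorem~\ref{thm:kpod} gives
\[
\inf_\M L^{(\KPOD)}(\M)\sim 2\pi Q_d\Big(1+\frac2d\Big)^{1+d/2}q^dk^{-2/d}\sum_{|S|=d}(\det\Sigma_{SS})^{1/d}.
\]
The $d$-dimensional marginals of $\Lambda(\M_k)$ converge to those of $N(0,(1+2/d)\Sigma)$.
The $k$-POD centers are thus more dispersed than the $k$-means centers, whose limit is $N(0,(1+2/p)\Sigma)$.

Theorem~\ref{thm:main} also gives centers that serve all patterns well.
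For $v=9/4$ and $t=2/d$, formula \eqref{eq:gauss} yields
\[
\log\frac{J_S(\lambda)}{J_S^\ast}=\log v+\sum_{j\ge1}\frac{t^{j-1}}{jv^j}-\int_0^1\{1+\log(1+ut)\}\,du .
\]
This is convex in $t\in[0,2]$, and comparing the endpoints gives $J_S(\lambda)/J_S^\ast\le3\sqrt3/4<1.3$.
For any $p$ and $\Sigma$, one set of centers is therefore asymptotically within $30\%$ of the best $k$ centers for each separate pattern.

Next, consider a general $f$ and a fixed mechanism whose patterns all have size $d$, strictly contain a common nonempty set $T$, and are otherwise disjoint.
This arises when files with a few shared variables are merged.
Put $s=d/(d+2)$ and $A_S(x_T)=\|f_S(x_T,\cdot)\|_s$.
We can optimize the conditional laws of $\lambda$ given $x_T$ separately, and then its $T$-marginal.
Two applications of H\"older's inequality give
\[
k^{2/d}\inf_\M L^{(\KPOD)}(\M)\to Q_d\Big\|\sum_Sw_SA_S\Big\|_s .
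\]
By the reverse Minkowski inequality, this exceeds $\sum_Sw_SJ_S^\ast$ unless the $A_S$ are proportional.
Sharing centers has a cost here, because the patterns call for different distributions of centers along the shared variables.

Finally, let $X$ be uniform on $[0,1]^p$.
The uniform $\lambda$ minimizes every $J_S$, so one sequence satisfies $L_S(\M_k)/\min_\M L_S(\M)\to1$ for all $S$.
The same holds for the maximin and minimax criteria of \citet{jmy}.
For $A=(a_1,\dots,a_k)$ with $a_l\in[0,1]^d$, put
\[
\sep(A)=\min_{l\ne l'}\|a_l-a_{l'}\|,\qquad \cover(A)=\max_{x\in[0,1]^d}\dist(x,A).
\]
Let $\sep_d(k)$ be the largest value of the first quantity and $\cover_d(k)$ the smallest value of the second.
Write $\M_{k,S}$ for the projection of $\M_k$ on the coordinates in $S$.

\begin{theorem}\label{thm:design}
There are $k$-point designs $\M_k$ and $\M_k'$ in $[0,1]^p$ such that, for all $S$,
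\[
\frac{\sep(\M_{k,S})}{\sep_{|S|}(k)}\to1
\quad\text{and}\quad
\frac{\cover(\M'_{k,S})}{\cover_{|S|}(k)}\to1
\qquad(k\to\infty).
\]
\end{theorem}

\section{Conclusions}

We have determined which combinations of marginal $k$-means losses can be attained, to leading order, by a common set of many centers.
The only constraint is that the projected centers come from one distribution on $\Rb^p$.
This identifies the limit of the $k$-POD clustering under every MCAR mechanism, and it shows that filling all projections costs a design nothing asymptotically.

The results concern fixed $p$ and large $k$, and they say nothing about the bias for a small number of clusters.
We have also not tried to obtain a useful rate of convergence.
Two natural questions remain: the exact order of $\kappa_k-1$ for a fixed mechanism with complete cases, and an explicit construction that performs well at moderate $k$.

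\appendix

\section{Proofs of the theorems and of Corollary~\ref{cor}}

All cubes are parallel to the axes.
Let $K$ be a half-open cube in $\Rb^p$, divided into congruent half-open cubes of side $a$, called \emph{cells}.
Its projection $K_S$ is divided into the projected cells.
Let $\rho$ be a positive probability density on $K$ that is constant on each cell, and let $\rho_C$ be the value of the marginal density $\rho_S$ on a cell $C$ of $K_S$.

For a finite set $\Gamma\subset[0,1)^S$, an \emph{$\eta$-copy} of $\Gamma$ in the cube $z+h[0,1)^S$ is a family $(y_\gamma)_{\gamma\in\Gamma}$ of points of that cube with $\|y_\gamma-z-h\gamma\|\le\eta h$.
It is \emph{exact} if $\eta=0$.
The following lemma allows us to prescribe the local arrangement in every projection.

\begin{lemma}\label{lem:glue}
Fix $\rho$, a number $\eta\in(0,1)$, and nonempty finite sets $\Gamma_S\subset[0,1)^S$.
For all large $k$, there is a set $Y\subset K$ with $|Y|\le k$ that has the following property.
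For every $S$ and every cell $C$ of $K_S$, there is a family of cubes of common side
\[
h_C=\{1+o(1)\}\{|\Gamma_S|/(k\rho_C)\}^{1/d}
\]
such that:
\begin{description}
\item[(a)] The cubes cover $C$, and their volumes sum to at most $(1+\eta)\vol(C)$.
\item[(b)] Some of them, called good, are disjoint, lie in $C$, and have total volume at least $(1-\eta)\vol(C)$.
Each good cube contains an $\eta$-copy of $\Gamma_S$ consisting of points $y_S$ with $y\in Y$, and no $y$ is used twice for the same $S$.
\end{description}
\end{lemma}

The lemma is proved in Appendix~\ref{app:glue}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\eta\in(0,1)$.
We first approximate $\lambda$ and the $f_S$ by step functions.
Take $K=[-b,b)^p$ with $\lambda(K)\ge1-\eta$ and $Q_d\|f_S1_{\Rb^S\setminus K_S}\|_{d/(d+2)}<\eta^3$ for all $S$.
Let $\lambda'$ be the image of $\lambda$ under the map that replaces coordinates outside $[-b,b)$ by zero.
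Then $\lambda'_S\ge\lambda_S$ on $K_S$.
For a dyadic partition of $K$ with mesh $a$, let $\rho$ be the cellwise average of $(1-\eta)\lambda'+\eta\,\mathrm{Unif}(K)$.
Let $g_S$ be the cellwise average of $f_S$ on $K_S$, extended by zero.

We have $\rho_S\ge\eta/\vol(K_S)$.
As $a\to0$, we also have $\liminf\rho_S\ge(1-\eta)\lambda_S$ almost everywhere on $K_S$, and $g_S\to f_S$ in $L^1(K_S)$.
By dominated convergence and H\"older's inequality, we can fix $a\le\eta/\sqrt p$ so that, for all $S$,
\begin{gather}
Q_d\int_{K_S}g_S\rho_S^{-2/d}=Q_d\int_{K_S}f_S\rho_S^{-2/d}\le(1-\eta)^{-2}J_S(\lambda)+\eta,\label{eq:step}\\
Q_d\|(f_S-g_S)_+\|_{d/(d+2)}\le\eta^3.\label{eq:rem}
\end{gather}
By \eqref{eq:zador} for the unit cube, there are finite sets $\Gamma_S\subset[0,1)^S$ and a number $\eta'\in(0,\eta]$ with
\begin{equation}\label{eq:motif}
|\Gamma_S|^{2/d}\int_{[0,1)^S}\{\dist(x,\Gamma_S)+\eta'\}^2dx\le(1+\eta)Q_d .
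\end{equation}

Apply Lemma~\ref{lem:glue} with $\eta'$, and take the points of $Y$ as centers.
For each $S$, add two groups of centers, whose coordinates outside $S$ are zero.
The first group places an exact copy of $\Gamma_S$ in each cube that is not good.
These cubes have total volume at most $2\eta\vol(C)$ for each cell $C$, so this takes at most $\{2\eta+o(1)\}k$ centers.
The second group consists of $\lceil\eta k\rceil$ centers that attain the limit \eqref{eq:zador} for $(f_S-g_S)_+$.
For large $k$, the resulting set $A$ has at most $(1+3\cdot2^p\eta)k$ points.
Adding centers cannot increase the loss in any projection.

Every cube of the family for $C$ now contains an $\eta'$-copy of $\Gamma_S$.
Hence part (a) of the lemma and \eqref{eq:motif} give
\[
\int_C\dist(x,A_S)^2dx\le\{1+o(1)\}(1+\eta)^2Q_d\,(k\rho_C)^{-2/d}\vol(C),
\]
where $A_S$ is the projection of $A$.
Since $f_S\le g_S+(f_S-g_S)_+$, it follows from \eqref{eq:step} and \eqref{eq:rem} that
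\[
\limsup_{k\to\infty}k^{2/d}L_S(A)\le(1+\eta)^2\{(1-\eta)^{-2}J_S(\lambda)+\eta\}+\eta\quad\text{for all }S.
\]
Part (b) of the lemma, for $S=[p]$, shows that each cell $C$ of $K$ contains at least $\{1-\eta-o(1)\}k\rho_C\vol(C)$ points of $A$.

Now run the construction with $\lfloor k/(1+3\cdot2^p\eta)\rfloor$ in place of $k$, and add arbitrary points to reach exactly $k$.
For large $k$, the empirical measure of these points is within $O(\eta)$ of $\rho$, and hence of $\lambda$, in the bounded Lipschitz metric.
The implied constant depends only on $p$.
Letting $\eta\to0$ slowly with $k$, we obtain $\M_k$ with $\Lambda(\M_k)\to\lambda$ and $\limsup k^{2/d}L_S(\M_k)\le J_S(\lambda)$ for all $S$.
Proposition~\ref{prop:lower} gives the reverse inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kpod}]
For a probability vector $c$, put
\[
V_k(c)=\inf_\M\sum_Sc_Sk^{2/|S|}L_S(\M),\qquad V(c)=\inf_\lambda J_c(\lambda).
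\]
Then $V(c)\ge\min_SJ_S^\ast>0$.
Let $\lambda^0$ be the equal mixture over $S$ of the laws that have density $f_S^\ast$ on the coordinates in $S$ and put the other coordinates at zero.
For any $\lambda$, the measure $\lambda^\eta=(1-\eta)\lambda+\eta\lambda^0$ satisfies $J_S(\lambda^\eta)<\infty$ and $J_S(\lambda^\eta)\le(1-\eta)^{-2}J_S(\lambda)$ for all $S$.
In particular, $V$ is finite.

Let $c^{(k)}\to c$.
Using $\lambda^\eta$, we get $\limsup V(c^{(k)})\le V(c)$.
Also $c^{(k)}\ge\{1-o(1)\}c$ coordinatewise, so $V$ is continuous.
Applying Theorem~\ref{thm:main} to $\lambda^\eta$, we get $\limsup V_k(c^{(k)})\le V(c)$.

Conversely, take any $(\M_k)$ and any subsequence.
By Proposition~\ref{prop:lower}, along a further subsequence we have $k^{2/|S|}L_S(\M_k)\to D_S\ge J_S(\lambda)$ for some $\lambda$ and all $S$.
Along it,
\begin{equation}\label{eq:chain}
\liminf\sum_Sc_S^{(k)}k^{2/|S|}L_S(\M_k)\ge\sum_Sc_SD_S\ge J_c(\lambda)\ge V(c).
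\end{equation}
Thus $V_k(c^{(k)})\to V(c)$.
Since the simplex is compact and $V$ is continuous and positive, $V_k/V\to1$ uniformly.

If the $\M_k$ asymptotically attain $V_k(c^{(k)})$, then equality holds throughout \eqref{eq:chain}.
So $\lambda$ minimizes $J_c$, and $D_S=J_S(\lambda)$ whenever $c_S>0$.
This shows that the minimum over $\lambda$ exists, and it proves (a) and the statement about weak limit points.
Finally, $\lambda\mapsto\lambda_S$ is affine and $t\mapsto t^{-2/d}$ is strictly convex.
Hence two minimizers have the same $\lambda_S$ almost everywhere on $\{f_S>0\}$ if $c_S>0$.
For such $S$, the limit $D_S$ does not depend on the subsequence, which proves (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Part (a) follows from Theorem~\ref{thm:kpod}(b) and \eqref{eq:zador}.
For (b), suppose that $\kappa_k\to1$ along a subsequence.
Then $\Lambda(\M_k)\to\lambda^{\KM}$ along it, so $\lambda^{\KM}$ minimizes $J_c$.

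For (c), let $\lambda$ minimize $J_c$, and take the dyadic grid of mesh $a$ in $\Rb^p$.
Let $U_1,\dots,U_{p-1}$ be independent and uniform on $[0,a)$, and let $U_p=-(U_1+\dots+U_{p-1})$ modulo $a$.
Redistribute the $\lambda$-mass of each grid cube as a translate of $(U_1,\dots,U_p)$.
The resulting measure is singular, and its proper marginals are the cellwise averages of those of $\lambda$.
Mix it, with weights $1-\eta$ and $\eta$, with the version of $\lambda^0$ that omits $S=[p]$.

The mixture has $J_{[p]}=\infty$, and all its other $J_S$ are finite.
By dominated convergence, it has $J_c\le(1-\eta)^{-2}V(c)+\eta$ for small $a$.
Apply Theorem~\ref{thm:main}, and let $\eta\to0$ slowly with $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:design}]
We use Lemma~\ref{lem:glue} with the single cell $K=[0,1)^p$ and $\rho=1$.
Put
\[
\sigma_d=\limsup_{n\to\infty}n^{1/d}\sep_d(n),\qquad \phi_d=\liminf_{n\to\infty}n^{1/d}\cover_d(n).
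\]
Comparison with grids and with volumes shows that both are finite and positive.
Fix $\epsilon>0$.

For the first claim, take a design in $[0,1]^d$ with $n$ points and separation $t$, where $n$ is large and $n^{1/d}t$ is close to $\sigma_d$.
Shrink it about the center of the cube by the factor $1/(1+t)$.
This gives a set $\Gamma_S$ with separation $t'=t/(1+t)$, at distance at least $t'/2$ from the boundary, and we may assume that $n^{1/d}t'>\sigma_d-\epsilon$.

Apply the lemma, and keep the points of $Y$ that are used in a good cube for every $S$.
Each $S$ uses at least $\{1-\eta-o(1)\}k$ points, so at least $(1-2^p\eta)k$ points are kept for large $k$.
The good cubes are disjoint, so the $S$-projections of the kept points have separation at least $(t'-2\eta)h_C$, where $h_C\sim(n/k)^{1/d}$.
Start from $\lceil k/(1-2^p\eta)\rceil$ in place of $k$, and discard surplus points.
Letting $\eta\to0$ and then $\epsilon\to0$, a diagonal choice gives $\liminf k^{1/d}\sep(\M_{k,S})\ge\sigma_d$ for all $S$.

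For the second claim, choose $\Gamma_S\subset[0,1)^S$ with $|\Gamma_S|^{1/d}\cover(\Gamma_S)<\phi_d+\epsilon$.
Apply the lemma and add exact copies in the cubes that are not good, as in the proof of Theorem~\ref{thm:main}.
Replace each added point by its nearest point in $[0,1]^p$, which increases no distance to a point of any projected cube $[0,1]^S$.
For large $k$, the design has at most $(1+2^{p+1}\eta)k$ points, and its $S$-projection has fill distance at most $\{\cover(\Gamma_S)+\eta\}h_C$.
Rescaling $k$ and choosing a diagonal sequence gives $\limsup k^{1/d}\cover(\M'_{k,S})\le\phi_d$ for all $S$.

Both claims now follow from the definitions of $\sigma_d$ and $\phi_d$.
\end{proof}

\section{Proof of Lemma~\ref{lem:glue}}\label{app:glue}

A \emph{matching} in a hypergraph is a family of disjoint edges.
The next lemma is a form of the Frankl--R\"odl--Pippenger theorem, in the fractional version of \citet{kahn}.
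For completeness, we give a short proof by the nibble method of \citet{rodl}.

\begin{lemma}\label{lem:match}
For each $r\ge2$, there is a constant $C_r$ with the following property.
Let $H$ be a finite hypergraph on a vertex set $W$, whose edges have $r$ vertices and weights $\omega_e>0$.
Write $|\omega|=\sum_e\omega_e$ and $\deg(v)=\sum_{e\ni v}\omega_e$.
If $\sum_{e\ni u,v}\omega_e\le\alpha$ for all distinct $u,v\in W$, then $H$ has a matching of size at least
\[
|\omega|-\sum_{v\in W}\{\deg(v)-1\}_+-C_r\,\alpha^{1/(r+4)}|W| .
\]
\end{lemma}

\begin{proof}
Let $\psi(\alpha)$ be the least nonnegative number that can replace $C_r\alpha^{1/(r+4)}$ in the statement.
Dividing each $\omega_e$ by $\max\{1,\max_{v\in e}\deg(v)\}$ makes all degrees at most one and lowers $|\omega|$ by at most $\sum_v\{\deg(v)-1\}_+$.
In bounding $\psi$, we may therefore assume that all degrees are at most one.
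Then $r|\omega|\le|W|$, and so $\psi\le1$.

Let $\theta\le1/(2r)$ and $\alpha\le1/r$.
Attach independent Poisson variables to the edges and vertices, with means $\theta\omega_e$ and $\theta\{1-\deg(v)\}$, respectively.
Select an edge if its variable equals one and those of all other edges meeting it vanish.
The selected edges form a matching of expected size at least $\theta(1-r\theta)|\omega|$.

A vertex \emph{survives} if its own variable and those of all edges containing it vanish.
This has probability $\exp(-\theta)$, and no vertex of a selected edge survives.
All vertices of a set $U$ survive with probability $\exp\{-\theta m(U)\}$, where
\begin{equation}\label{eq:survive}
m(U)=|U|-\sum_e\omega_e(|e\cap U|-1)_+\in\big[\,|U|-\alpha|U|^2/2,\ |U|\,\big].
\end{equation}
On the hypergraph induced by the survivors, use the weights $\omega_e'=\omega_e\exp\{(r-1)\theta\}$, with degrees $\deg'$.
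By \eqref{eq:survive}, $E|\omega'|\ge(1-\theta)|\omega|$.

Condition on the survival of $v$.
Then \eqref{eq:survive} gives $E\deg'(v)\ge\deg(v)$ and
\[
E\{\deg'(v)^2\}\le\deg(v)^2\exp(2r^2\alpha\theta)+r\alpha\exp(2r\theta)\le\deg(v)^2+5r\alpha .
\]
The first term accounts for pairs of edges that meet only at $v$.
The second accounts for all other pairs of edges through $v$, whose weight products sum to at most $r\alpha$.
Therefore $E\{\deg'(v)-1\}_+\le E|\deg'(v)-\deg(v)|\le\sqrt{5r\alpha}$.

Combine the selected edges with a largest matching on the survivors, and take expectations.
Since $r\theta^2|\omega|\le\theta^2|W|$, we obtain
\[
\psi(\alpha)\le\theta^2+\sqrt{5r\alpha}+\exp(-\theta)\,\psi\big(\alpha\exp(r\theta)\big).
\]
Now put $\theta=\alpha^{1/(r+4)}$.
We may assume $\theta\le1/(2r)$, since otherwise the claim holds with $C_r=2r$.
Apply the last inequality $\lceil\theta^{-1}\log(1/\theta)\rceil$ times with this $\theta$.
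In every application, the argument on the left is at most $\alpha\theta^{-r}=\theta^4$.
Hence
\[
\psi(\alpha)\le\frac{(1+\sqrt{5r})\theta^2}{1-\exp(-\theta)}+\theta\le C_r\theta . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:glue}]
Choose an integer $\ell\ge\sqrt p/\eta$ such that, for every $S$, the vectors $\lfloor\ell\gamma\rfloor$ with $\gamma\in\Gamma_S$ are distinct.
They form a set $G_S\subset(\mathbb Z/\ell\mathbb Z)^S$.
Put $\tau_S=|\Gamma_S|/\ell^{d}$ and $\tau=\prod_S\tau_S$.
Choose an integer $m$ with $(1+1/m)^p\le1+\eta$ and $(1-1/m)^p\ge1-\eta/2$.
Implied constants below may depend on these choices and on $\rho$, but not on $k$.

\medskip\noindent\emph{Step 1: random targets.}
For a cell $C$ of $K_S$, let $h_C$ be the largest number not exceeding $\{|\Gamma_S|/(k\rho_C)\}^{1/d}$ for which $a/(mh_C)$ is an integer.
Divide $C$ into \emph{blocks} of side $mh_C$.
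Divide each block into \emph{pixels} of side $h_C/\ell$, indexed by $i\in\{0,\dots,m\ell-1\}^S$.
We say that these blocks and pixels have type $S$.
Their sides are of exact order $k^{-1/|S|}$.

Independently for all blocks of all types, draw a uniform shift $u\in(\mathbb Z/\ell\mathbb Z)^S$.
\emph{Mark} the pixel $i$ of the block if $i-u\in G_S$ modulo $\ell$.
Each pixel of type $S$ is marked with probability $\tau_S$.
The number of marked pixels of type $S$ is nonrandom and equals
\[
\sum_C|\Gamma_S|\vol(C)/h_C^d=\{1+o(1)\}k .
\]
For $y\in K$, let $\xi_S(y)=1/\tau_S$ if $y_S$ lies in a marked pixel of type $S$, and let $\xi_S(y)=0$ otherwise.
Then $E\xi_S(y)=1$.

\medskip\noindent\emph{Step 2: the hypergraph.}
The vertex set $W$ consists of the marked pixels of all types, so $|W|=O(k)$.
For a family $e=(t_S)_S$ with one marked pixel of each type, put
\[
\omega_e=\frac{k}{\tau}\int_K\rho(y)\prod_S1\{y_S\in t_S\}\,dy .
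\]
The edges are the families with $\omega_e>0$.
Each has $r=2^p-1$ vertices.
The total weight is $|\omega|=k\int\rho\prod_S\xi_S$, so $E|\omega|=k$.

For a pixel $t$ of type $S$, the choice of $h_C$ gives
\begin{equation}\label{eq:pixel}
\int_K\rho(y)1\{y_S\in t\}\,dy=\rho_C(h_C/\ell)^d\le\tau_S/k .
\end{equation}
Let $\rho^t$ be the law $\rho$ conditioned on $y_S\in t$.
Under $\rho^t$, a coordinate in $S$ is uniform on an interval whose length has order $k^{-1/|S|}$, and a coordinate outside $S$ has density at most $1/a$.

Two vertices of the same type lie in no common edge.
If $t$ and $t'$ have different types $S$ and $S'$, we may assume that there is $j\in S'\setminus S$.
The condition $y_{S'}\in t'$ confines $y_j$ to an interval of length $O(k^{-1/p})$.
By \eqref{eq:pixel}, for every choice of shifts,
\begin{equation}\label{eq:codeg}
\sum_{e\ni t,t'}\omega_e\le\frac{\tau_S}{\tau}\,\rho^t\{y:y_{S'}\in t'\}=O(k^{-1/p}).
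\end{equation}

\medskip\noindent\emph{Step 3: the degrees.}
For a pixel $t$ of type $S$, put
\[
Z_t=\int\prod_{S'\ne S}\xi_{S'}(y)\,\rho^t(dy).
\]
This variable has mean one and is independent of the shifts of type $S$.
If $t$ is marked, then \eqref{eq:pixel} gives $\deg(t)\le Z_t$.

To bound its variance, let $y$ and $y'$ be independent with law $\rho^t$.
If they lie in different blocks of type $S'$ for every $S'\ne S$, then the values of the integrand at $y$ and $y'$ depend on disjoint sets of shifts, and their covariance is zero.
In all cases the covariance is at most $\tau^{-2}$.
The probability that $y$ and $y'$ share a block of type $S'$ is bounded as follows.
\begin{itemize}
\item If $S'\not\subset S$, a coordinate in $S'\setminus S$ shows that it is $O(k^{-1/|S'|})$.
\item If $S'\subsetneq S$, a coordinate in $S'$ shows that it is $O(k^{1/|S|-1/|S'|})$.
\end{itemize}
Both bounds tend to zero, so $\mathrm{Var}(Z_t)=o(1)$ uniformly in $t$.
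Consequently,
\[
E\sum_{t\in W}\{\deg(t)-1\}_+\le\sum_tP(t\text{ is marked})\,E|Z_t-1|=o(k).
\]

\medskip\noindent\emph{Step 4: the points and the cubes.}
By Steps 2 and 3, we can fix the shifts so that
\[
|\omega|-\sum_{t\in W}\{\deg(t)-1\}_+\ge k-o(k).
\]
Lemma~\ref{lem:match} and \eqref{eq:codeg} give a matching with at least $k-o(k)$ edges.
Discarding edges if necessary, we may assume that it has at most $k$.
Each edge $(t_S)_S$ of the matching has positive weight, so we can pick $y\in K$ with $y_S\in t_S$ for all $S$.
Let $Y$ be the set of these points.
For each $S$, their projections lie in distinct marked pixels, and only $o(k)$ marked pixels remain empty.

In each block, the marking repeats $G_S$ periodically on a shifted grid of cubes of side $h_C$.
At most $(m+1)^d$ of these cubes meet the block, and at least $(m-1)^d$ lie inside it.
For the family of a cell $C$, take the cubes of each block's grid that meet that block, over all blocks of $C$.
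This gives (a).

Call a cube good if it lies inside its block and none of its marked pixels is empty.
The empty pixels spoil $o(k)$ cubes, whose total volume is $o(1)$.
The good cubes of $C$ therefore have total volume at least $(1-\eta)\vol(C)$ for large $k$.
A pixel has diameter at most $\eta h_C$, so each good cube contains the required $\eta$-copy of $\Gamma_S$.
This gives (b).
\end{proof}

\end{document}
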